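# Asymptotic overfitting of multilayer perceptrons with ReLU hidden units under stable training

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a regular regression model, the fitted function beats the true one on the training sample by an amount proportional to the number of parameters. We ask whether this rule survives for deep multilayer perceptrons (MLP) with ReLU units, and find that the answer depends on how the network is fitted. Consider an MLP with fixed hidden layers and bounded weights, and $n$ Gaussian inputs in high dimension $d$. If there are redundant units, every global minimizer of the sum of square errors (SSE) overfits by an amount of order $d\log(n/d)$, and its excess test error is of order $(d/n)\log(n/d)$. Our main theorem is that the logarithm disappears for every stable training algorithm. If redrawing one response moves the first-layer weights only slightly, the overfitting is $O(d)$, whatever the true network. The excess test error is then $O(d/n)$ whenever the fit is as good as that of the true function. For fixed $n/d$ no rate of stability is needed. The theorem also allows $n/d$ to grow like a small power of $d$. The proof replaces the Donsker property, which fails, by a chaining inequality for stable estimators.

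*Keywords:* regression models, loss of identifiability, deep neural networks, ReLU functions, algorithmic stability, overlap gap property

## 1. Introduction

The statistical theory of neural networks mostly describes the global minimizer of the training error, while experiments describe the output of an algorithm. We show that for deep ReLU networks these two objects overfit by amounts of different orders.

We observe $n$ independent copies $(X_t,Y_t)$ of a pair $(X,Y)\in\mathbb R^d\times\mathbb R$ with

$$Y=f_0(X)+\varepsilon,\qquad E(\varepsilon\mid X)=0,$$

where $f_0=f_{\theta^0}$ belongs to an MLP model $\{f_\theta,\theta\in\Theta\}$. We put $\alpha=n/d$. The overfitting of a parameter is

$$\Delta(\theta)=\sum_{t=1}^n(Y_t-f_0(X_t))^2-\sum_{t=1}^n(Y_t-f_\theta(X_t))^2,$$

and its excess test error is $\|f_\theta-f_0\|_2^2=E(f_\theta(X)-f_0(X))^2$.

*Known asymptotics for the global minimizer*

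In an identifiable model, $\sup\Delta$ has a chi-square limit (White [19]). With redundant sigmoid units it can grow like $\log n$ (Fukumizu [7]), but it stays bounded in probability when the weights are bounded (Rynkiewicz [15]).

Our starting point is Rynkiewicz [16], which states the same boundedness for deep ReLU networks, under an additional convexity assumption on the set of functions. That conclusion does not hold for an ordinary ReLU network with spare units, as Theorem 3.5 shows. The experiments of [16], however, concern a different object: they run gradient descent with $d=2000$ and $\alpha=50$. This suggests asking whether the bound holds for algorithms in high dimension. We prove that it does for stable ones.

| Estimator | Overfitting $\Delta$ | Excess test error |
|---|---|---|
| Any stable estimator (Theorem 3.4) | at most $Cd$ | at most $C/\alpha$ if $\Delta\ge0$ |
| Global minimizer, with redundant units (Theorem 3.5) | of order $d\log\alpha$ | of order $(\log\alpha)/\alpha$ |

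The constant $C$ does not depend on $\alpha$, on $f_0$ or on the algorithm. In particular it does not grow with the training time.

*Known results for algorithms*

Classical stability theory (Bousquet and Elisseeff [4], Hardt et al. [8]) bounds the generalization gap by the size of the instability. For non-convex losses these bounds deteriorate as training goes on. Montanari and Urbani [12] describe the overfitting of gradient flow in two-layer networks, mainly by methods of statistical physics.

The closest work is on random optimization. In the pure spherical $p$-spin model, the value reached by Lipschitz or bounded-degree algorithms stays bounded as $p$ grows, while the optimum diverges (Huang and Sellke [9], Sellke [17]). At fixed $\alpha$, Montanari and Zhou [13] construct atypical projections of a Gaussian sample efficiently. Huang et al. [11] characterize, by a stochastic control problem, the projections that Lipschitz algorithms can find. We need something different: a bound uniform in $\alpha$ and proportional to $\|f_\theta-f_0\|_2$, for a class with features at arbitrarily fine scales.

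We borrow three ideas: the correlation inequality of Huang and Sellke [10], the selection of solutions along a path of instances (Wein [18], Bresler and Huang [5]), and the PAC-Bayesian change of measure with Gaussian perturbations (see Catoni [6]).

Section 2 gives a general inequality for stable estimators. Section 3 applies it to MLP models, and Section 4 examines concrete algorithms. The longer proofs are in the appendix.

## 2. Asymptotic behavior of the score for stable estimators

We use the following definitions.

- $|\cdot|$ is the Euclidean or Frobenius norm, $\|g\|_n^2=n^{-1}\sum_tg(X_t)^2$, and $\mathbf X$ is the $n\times d$ matrix of inputs. The letter $\xi$ denotes a standard Gaussian vector independent of everything else.
- The *score* of a function $g$ is $S(g)=d^{-1}\sum_t\varepsilon_tg(X_t)$. With $F=f_\theta-f_0$, we have $\Delta(\theta)=2dS(F)-n\|F\|_n^2$.
- A *statistic* $A$ is a square integrable matrix-valued function of the sample and of an independent seed. Let $A^{(t)}$ be its value after $Y_t$ alone is redrawn from its law given $X_t$. The *instability* of $A$ is
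$$\beta(A)=\frac1n\sum_{t=1}^nE|A-A^{(t)}|^2 .$$
- We consider sequences of problems with $\alpha\ge2$, where $\alpha$ may be bounded or not. A quantity is *moderate* if it is at most a fixed power of $\alpha$. It is *negligible* if its product with every fixed power of $\alpha$ tends to $0$. For fixed $\alpha$, these words mean $O(1)$ and $o(1)$.

The assumptions of this section are the following.

**B-1** $X\sim\mathcal N(0,I_d)$, and $E(e^{u\varepsilon}\mid X)\le e^{u^2/2}$ for all real $u$.

**B-2** $1/d$ is negligible.

By standard tail bounds, the event

$$\Omega_0=\Big\{\|\mathbf X\|_{op}\le3\sqrt n,\quad \sum_t\varepsilon_t^2\le4n,\quad \max_t\big||X_t|^2/d-1\big|\le d^{-1/4}\Big\}$$

fails with negligible probability. Its first two conditions give, for every function $g$ and matrix $B$,

$$|S(g)|\le2\alpha\|g\|_n,\qquad \big\|\,|B^Tx|\,\big\|_n\le3|B|. \tag{1}$$

We now let the sample evolve. At each time $i=1,2,\dots$, every response is redrawn independently with probability $\rho$, while the inputs and the seed are kept. Write $A_i$ and $S_i$ for the statistic and the score at time $i$. The next lemma is a version of Lemma 3.1 of [10].

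**Lemma 2.1.** *Let $\mathcal G$ be an event of probability $p$ and let $T$ be even. With probability at least $(p^2-\rho n\beta(A))_+^T$, the event $\mathcal G$ holds at times $0,\dots,T$ and $|A_{i+1}-A_i|\le1$ for all $i<T$.*

*Proof.* Given the inputs and the seed, one step multiplies the Hoeffding component indexed by $J\subset\{1,\dots,n\}$ by $(1-\rho)^{|J|}$. So $\mathcal G$ holds at both times $0$ and $1$ with probability at least $p^2$. If $A_{(J)}$ are the components of $A$, then also

$$E|A_1-A_0|^2\le2\rho\sum_J|J|\,E|A_{(J)}|^2=\rho n\beta(A).$$

Let $\mathcal K$ be the transition operator restricted to moves inside $\mathcal G$ that change $A$ by at most $1$. It is self-adjoint, and $\langle1,\mathcal K1\rangle\ge p^2-\rho n\beta(A)$. The spectral theorem and Jensen's inequality give $\langle1,\mathcal K^T1\rangle\ge\langle1,\mathcal K1\rangle^T$. ∎

Fix an integer $q$. Let $h:\mathbb R^q\to\mathbb R$ be bounded and Lipschitz, let $Q\succeq I$ be a $q\times q$ matrix, and let $Z_Q\sim\mathcal N(0,Q)$. For $B\in\mathbb R^{d\times q}$ such that $\Sigma_B=Q-B^TB\succeq0$, define

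$$g_B(x)=E\,h(B^Tx+\Sigma_B^{1/2}\xi).$$

Each $g_B(X)$ is a conditional expectation of a variable distributed as $h(Z_Q)$. For every orthogonal projector $\Pi$,

$$E(g_B(X)\mid\Pi X)=g_{\Pi B}(X). \tag{2}$$

Let $m\ge2$ be the least integer with $16^m>2\operatorname{tr}Q$, and put

$$\kappa_l=\sup\{\|g_B\|_2:\operatorname{tr}\Sigma_B\ge16^l/5\},\qquad\sup\emptyset=0.$$

**Theorem 2.2.** *Assume* **B-1** *and* **B-2**. *Let $h$, $Q$ and $\lambda>0$ be deterministic, with $\|h\|_\infty$, $\operatorname{Lip}(h)$, $\operatorname{tr}Q$ and $\lambda$ moderate. Let $A\in\mathbb R^{d\times q}$ be a statistic with negligible instability. Outside an event of negligible probability, $\Sigma_A\succeq I/2$ implies*

$$S(g_A)\le\frac{C}{\lambda}+\alpha\lambda\sum_{l<m}(l+1)^3\kappa_l^2+2\alpha\lambda^3m^{13}E\Big[h(Z_Q)^4e^{2\lambda^2m^8h(Z_Q)^2}\Big], \tag{3}$$

*where $C$ depends only on $q$.*

A union bound over all matrices would have $(\log\operatorname{tr}Q)/\lambda$ in place of $1/\lambda$. This is the price of locating $A$ at unit resolution. A stable estimator moves by small steps as the sample evolves, so the price is paid once and shared among many solutions.

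## 3. Application to MLP models

We fix the number and the widths of the hidden layers. All hidden units are ReLU and the output is affine. Let $N$ be the total number of hidden units and $k$ the width of the first layer. Write $\theta=(W,\vartheta)$, where $W\in\mathbb R^{d\times k}$ holds the first-layer weights and $\vartheta$ holds all other weights and all biases.

**H-1** $\Theta=\{|\theta|\le R\}$ for a fixed $R$, and $\theta^0=(W^0,\vartheta^0)\in\Theta$.

The next assumption expresses redundancy. It is used only for the global minimizer.

**H-2** The noise is $\mathcal N(0,1)$ and independent of $X$. The model contains $f_0(x)+b(\delta-|w^Tx|)_+$ for all $|w|=1$ and $b,\delta\in[0,1]$.

We have $(\delta-|z|)_+=(z+\delta)_+-2z_++(z-\delta)_+$. So the second condition holds if $f_0$ leaves three units free in the first hidden layer and one in each later layer, and $R$ is large enough.

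From now on, $c$ and $C$ denote positive constants that depend only on the architecture and on $R$, unless stated otherwise.

*Reparameterization*

Put $U=(W,W^0)$ and $q=4^N$. The function $F=f_\theta-f_0$ is continuous and piecewise affine, with at most $q$ affine pieces. For a constant $H\ge1$, each piece has the form

$$\ell_i(x)=c_i^TU^Tx+b_i,\qquad |c_i|,\ |Uc_i|,\ |b_i|\le H.$$

A *cap built on $U$* is a function $a=(\min_{i\le q}\ell_i)_+$, where the $\ell_i$ are any functions of this form, with repetitions allowed. We write $F^M$ for $F$ truncated to $[-M,M]$.

**Lemma 3.1.** *There are at most $C$ caps $a_\nu\le|F|$ built on $U$, and signs, such that $F^M=\sum_\nu\pm(a_\nu\wedge M)$ for every $M\in(0,\infty]$.*

*Proof.* A continuous piecewise affine function on $\mathbb R^d$ can be written as $\max_j\min_{i\in J_j}\ell_i$, where the $\ell_i$ are its pieces (Ovchinnikov [14]). Hence $F_+\wedge M$ is a maximum of at most $2^q$ truncated caps, each cap being at most $F_+$. Expand this maximum by the identity $\max_jy_j=\sum_{J\ne\emptyset}(-1)^{|J|+1}\min_{j\in J}y_j$. Each minimum is again a truncated cap formed from the pieces of $F$. Treat $-F$ in the same way. ∎

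A cap may be very thin, but its support is convex, and this confines its $L^2$ norm to essentially one scale. Theorem 2.2 then gives the following bound.

**Proposition 3.2.** *Assume* **B-1**, **B-2** *and* **H-1**. *Let $\hat W$ be a statistic with $|\hat W|\le R$ and negligible instability. Fix $M$, and then a small enough $\delta>0$. Outside an event of negligible probability, every cap $a$ built on $(\hat W,W^0)$ satisfies*

$$|S(a\wedge M)|\le C/\delta+C\delta\alpha\|a\|_2^2,$$

*where $C$ may also depend on $M$.*

The quadratic term of the SSE and the large values of $F$ are controlled without stability.

**Lemma 3.3.** *Assume* **B-1**, **H-1** *and $\alpha\ge2$. There are constants $c_0,M,C>0$ such that, with probability at least $1-Ce^{-d}$, for all $\theta\in\Theta$,*

$$\Delta(\theta)\le2dS(F^M)-c_0n\|F\|_2^2+Cd.$$

We can now state the main result.

**Theorem 3.4.** *Assume* **B-1** *and* **H-1**. *There are constants $c,C>0$, depending only on the architecture and on $R$, with the following property. For every $\gamma>0$ there is $K$ such that, if $\alpha\ge2$ and $d\ge\alpha^K$, every estimator $\hat\theta=(\hat W,\hat\vartheta)\in\Theta$ with $\beta(\hat W)\le\alpha^{-K}$ satisfies*

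$$\Delta(\hat\theta)+c\,n\|f_{\hat\theta}-f_0\|_2^2\le Cd \tag{4}$$

*with probability at least $1-\alpha^{-\gamma}$. In particular, if $\alpha$ is fixed, $d\to\infty$ and $\beta(\hat W)\to0$, then (4) holds with probability tending to one.*

*Proof.* Consider first a sequence of problems in which $1/d$ and $\beta(\hat W)$ are negligible. Take $M$ from Lemma 3.3. By Lemma 3.1 and Proposition 3.2, $2dS(F^M)\le Cd/\delta+C\delta n\|F\|_2^2$. Choose $\delta$ with $C\delta\le c_0/2$. Then (4), with $c=c_0/2$, fails with negligible probability.

If no $K$ worked for some $\gamma$, counterexamples for $K=1,2,\dots$ would form such a sequence. Their failure probabilities would exceed $\alpha^{-\gamma}$, which is not negligible. ∎

Only the first layer has to be stable. The other parameters may be found by exhaustive search, and the dependence on the inputs is unrestricted. The global minimizer behaves differently.

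**Theorem 3.5.** *Assume* **B-1**, **H-1** *and* **H-2**. *Let $d\ge2$ and let $\alpha$ exceed a constant. With probability at least $1-Ce^{-d}$, every minimizer $\theta^*$ of the SSE over $\Theta$ satisfies*

$$cd\log\alpha\le\Delta(\theta^*)\le Cd\log\alpha,\qquad cd\log\alpha\le n\|f_{\theta^*}-f_0\|_2^2\le Cd\log\alpha.$$

*The first lower bound holds with probability at least $1-2\alpha^{-cd}$, so $\Delta(\theta^*)$ also diverges when $d$ is fixed.*

Suppose both theorems apply and $\alpha$ is large. Then every stable estimator misses the minimal SSE by at least $cd\log\alpha$. Yet if its SSE is at most that of $f_0$ plus $O(d)$, its excess test error is smaller than that of every global minimizer, by a factor of at least $c\log\alpha$.

## 4. An investigation of training algorithms

*Polynomial algorithms.* Consider a matrix whose entries are polynomials of degree at most $D$ in the responses, with coefficients depending arbitrarily on the inputs and the seed. Suppose its mean squared norm is at most $C_0$, and let $\hat W$ be its projection on the ball of radius $R$. The Hoeffding components of order above $D$ vanish and the projection is a contraction, so $\beta(\hat W)\le2C_0D/n$. For fixed $\alpha$, Theorem 3.4 therefore covers all degrees $o(n)$.

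*Gradient methods.* Start from a parameter independent of the data. At step $s$, add to each hidden bias an independent uniform variable on $[-\eta,\eta]$, and compute at this perturbed parameter

$$\Gamma_s=\frac1n\sum_{t\in J_s}\varphi(Y_t-f_\theta(X_t))\nabla_\theta f_\theta(X_t).$$

The batch $J_s$ is chosen by the seed, and $\varphi$ truncates the residual at a fixed level. This level may be arbitrarily large, and $\eta>0$ arbitrarily small. The next iterate, in $\Theta$, is any function of the past iterates and gradients with a Lipschitz constant independent of $n$ and $d$. This includes projected gradient descent with momentum, weight decay and batches of size proportional to $n$.

**Proposition 4.1.** *After $T$ steps, $\beta(\hat W)\le C_Tn^{-2^{-T}}$, where $C_T$ does not depend on $d$ or on $n\ge2d$.*

*Proof.* Constants here may depend on the algorithm. We may assume $\|\mathbf X\|_{op}\le3\sqrt n$, which fails with probability at most $e^{-n/2}$. All gradients are then bounded.

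Compare two runs that differ in one response. Let $\delta_s$ be the sum of the distances between their iterates and gradients computed before $\Gamma_s$. Whatever the perturbation, their preactivations at $X_t$ differ by at most

$$e_t=C|(W_s-W_s')^TX_t|+C\delta_s(1+|W_s^TX_t|),\qquad n^{-1}\sum_te_t^2\le C\delta_s^2.$$

A unit has different signs in the two runs only if its own perturbation falls in an interval of length at most $e_t$. So the fraction $\pi_s$ of inputs with different activation patterns has conditional mean at most $C\delta_s$.

On the other inputs, apart from the redrawn one, the residuals, activations and back-propagated derivatives differ by at most $Ce_t$. The bound on $\|\mathbf X\|_{op}$ and the Cauchy–Schwarz inequality give $|\Gamma_s-\Gamma'_s|\le C\delta_s+C(\pi_s+1/n)^{1/2}$. Since $\delta_s$ is bounded, $E\delta_{s+1}\le C(E\delta_s+1/n)^{1/2}$. Iterate from $\delta_0=0$, and use $\delta_T^2\le C\delta_T$. ∎

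The number of steps thus affects how large $d$ must be, but not the constants in (4). These methods also satisfy (4) when $n=\lceil d^{1+u}\rceil$ with $u>0$ small enough. In that regime the global minimizer overfits by order $d\log d$.

*The bound on the weights cannot be dropped.* Take $f_0=0$, standard Gaussian noise, a large fixed $\alpha$ and $d\to\infty$. Choose $y$ with $P(\varepsilon>y)=1/(2\alpha)$, so that $y^2\sim2\log\alpha$. Let $w$ be the projection of a fixed unit vector on the orthogonal complement of $\{X_t:Y_t>y\}$. Then $|w|^2\to1/2$. One response adds or removes at most one constraint, so $\beta(w)\le1/d$ by rotation invariance.

The three-unit network $y(1-\alpha^2|w^Tx|)_+$ gains at least $y^2$ on each of about $d/2$ observations. The other inputs are independent of $w$ and cost $O(ny^2/\alpha^2)$ in total. This stable estimator overfits by order $d\log\alpha$. Neither stability nor bounded weights would therefore suffice alone.

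## 5. Conclusion

For deep ReLU networks with bounded weights, redundant units create minima of the SSE that overfit by a logarithmic factor. Stable algorithms cannot find them. They obey the order of magnitude predicted by regular parametric theory, uniformly over the true network.

Several limits remain. Our constants grow very fast with the number of hidden units, so they do not predict the numerical values in [16]. The proof uses Gaussian inputs. We do not claim that a stable algorithm always reaches a good fit. Finally, Proposition 4.1 does not cover batches of bounded size, such as those used in [16].

## Appendix

## 6. Proof of Theorem 2.2

*Step 1: levels.* Put $r_l=4^l\sqrt q$ and

$$\mathcal B_l=\{B:|B-A|\le10r_l,\ \Sigma_B\succeq I/2,\ \operatorname{tr}\Sigma_B\ge r_l^2/2\},\qquad\Lambda_l=\sup_{B\in\mathcal B_l}S(g_B)_+ .$$

The set $\mathcal B_m$ is empty, so $\Lambda_m=0$. If $\Sigma_A\succeq I/2$, then $A\in\mathcal B_0$ and $S(g_A)\le\sum_{l<m}(\Lambda_l-\Lambda_{l+1})$. Let $\lambda_l=(l+1)^3\lambda$ and

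$$b_l=\frac{C_1(l+1)}{\lambda_l}+\alpha\lambda_l\kappa_l^2+2\alpha\lambda_l^3m^3\mathcal E_l,\qquad\mathcal E_l=E\big[h(Z_Q)^4e^{2\lambda_l^2m^2h(Z_Q)^2}\big],$$

with $C_1=C_1(q)$ chosen below. Summing over $l$, it suffices to show that $\Lambda_l-\Lambda_{l+1}\le b_l+2/\lambda_l$ for all $l<m$, except with negligible probability.

Suppose this is false. On $\Omega_0$ we have $\Lambda_{l+1}\in[0,2\alpha\|h\|_\infty]$. Cut this range into intervals of length $1/\lambda_l$. Along a subsequence, we find $l$ and $v\ge0$ such that

$$\mathcal G=\Omega_0\cap\{\Lambda_{l+1}\le v,\ \Lambda_l>u\},\qquad u=v+b_l+1/\lambda_l,$$

has probability $p$ with $1/p$ moderate.

Put $\beta'=\max(\beta(A),1/d)$, $\rho=1/(d\sqrt{\beta'})$ and $T_0=\lceil\rho^{-1}\log m\rceil$. Both $\rho n\beta(A)$ and $T_0/d$ are negligible. Call a trajectory *good* if it has the properties in Lemma 2.1 up to time $2mT_0$. Eventually,

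$$P(\text{good})\ge(p^2/2)^{2mT_0}>e^{-d}. \tag{5}$$

*Step 2: ladders.* A *ladder* consists of matrices $\tilde B_0,\dots,\tilde B_m$, times $0=i_0<\dots<i_m$ and marks $\chi_1,\dots,\chi_m\in\{0,1\}$. We require $i_j-i_{j-1}\le T_0$, with equality if $\chi_j=0$. Let $\Pi_j$ project on the span of the columns of $\tilde B_0,\dots,\tilde B_{j-1}$, with $\Pi_0=0$, and write $\Pi_j^\perp=I-\Pi_j$.

The ladder is *admissible* if every $\Sigma_{\tilde B_j}$ is positive semidefinite with trace at least $16^l/5$. We then put

$$\phi_j=g_{\tilde B_j}-\chi_j\,g_{\Pi_j\tilde B_j},\qquad\Psi=\sum_{j=1}^mS_{i_j}(\phi_j).$$

Fix a deterministic admissible ladder. By (2), $\|\phi_j\|_2\le\kappa_l$. The variable $d\Psi$ is a sum of $n$ independent terms, one per observation. Given the input and the redrawing times of that observation, the term is sub-Gaussian with variance factor

$$V=\sum_{j,j'}\mathbf 1\{\text{no redrawing between }i_j\text{ and }i_{j'}\}\,\phi_j(X)\phi_{j'}(X).$$

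Let $j'<j$. If $\chi_j=1$, then $\phi_j$ is orthogonal to $\phi_{j'}$ by (2), because $\phi_{j'}$ depends only on $\Pi_jX$. If $\chi_j=0$, the indicator has mean at most $(1-\rho)^{T_0}\le1/m$. The redrawing times are independent of $X$, so $EV\le2m\kappa_l^2$.

Also, $\sqrt V$ is at most a sum of $2m$ terms of the form $|g_B(X)|$. Jensen's inequality for $y\mapsto y^4e^{\lambda_l^2y^2/2}$ gives $E[V^2e^{\lambda_l^2V/2}]\le16m^4\mathcal E_l$. Using $e^y\le1+y+y^2e^y/2$ for $y\ge0$, we obtain

$$Ee^{\lambda_ld\Psi}\le e^{n\Gamma},\qquad\Gamma=\lambda_l^2m\kappa_l^2+2\lambda_l^4m^4\mathcal E_l.$$

Define a probability $\pi$ on ladders, independent of the data, one step at a time. The pair $(i_j-i_{j-1},\chi_j)$ is uniform on its $T_0+1$ possible values. The columns of $\tilde B_j$ are independent centered Gaussian vectors with covariance $\Pi_j+(R_j^2/d)\Pi_j^\perp$, where $R_0=\sqrt{\operatorname{tr}Q}$ and $R_j=26r_l$ for $j\ge1$. By Fubini's theorem, Markov's inequality and (5), some good trajectory satisfies

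$$\int_{\text{admissible}}e^{\lambda_ld\Psi}\,d\pi\le e^{d+n\Gamma}. \tag{6}$$

We fix this trajectory. At each time $i$, choose $B_i$ in the corresponding set $\mathcal B_l$ with $S_i(g_{B_i})>u$. Then $|B_{i+1}-B_i|\le21r_l$.

*Step 3: perturbations.* Given $B=B_i$ and a projector $\Pi$ of rank at most $qm$, put $\tilde B=B+\Xi$. Here $\Xi$ has independent $\mathcal N(0,1/(4d))$ entries, conditioned on

$$|\Xi|\le\sqrt q,\qquad|\Pi\Xi|\le d^{-1/4},\qquad|\Sigma_{\tilde B}-\Sigma_B+I/4|\le d^{-1/4}.$$

By Chebyshev's inequality, the conditioning removes a negligible probability. It ensures $\Sigma_{\tilde B}\succeq\frac25\Sigma_B$. Up to uniformly negligible errors,

$$E_\Xi S_i(g_{\tilde B})=S_i(g_B),\qquad S_i(g_{\Pi\tilde B})=S_i(g_{\Pi B}). \tag{7}$$

For the first equality, replace $\Sigma_{\tilde B}$ by $\Sigma_B-I/4$ and then remove the conditioning. The vector $\Xi^TX_t$ becomes Gaussian with covariance $|X_t|^2I/(4d)$, which restores the missing $I/4$ up to $O(d^{-1/4})$ on $\Omega_0$. Each error is negligible, because $\|h\|_\infty$ and $\operatorname{Lip}(h)$ are moderate and the matrix square root is Hölder continuous. The second equality follows in the same way from $|\Pi\Xi|\le d^{-1/4}$ and (1).

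*Step 4: a random ladder with a large score.* Let $\tilde B_0$ be a perturbation of $B_0$. For $j\ge1$, look for the first $i\in(i_{j-1},i_{j-1}+T_0]$ with $|\Pi_j^\perp B_i|\ge4r_l$. If it exists, put $i_j=i$ and $\chi_j=1$. Otherwise put $i_j=i_{j-1}+T_0$ and $\chi_j=0$. Let $\tilde B_j$ be a perturbation of $B_{i_j}$, with $\Pi=\Pi_j$. This random ladder is admissible. Call its law $\nu$.

We have $|\Pi_j^\perp B_{i_{j-1}}|\le\sqrt q<4r_l$, and $B_i$ moves by at most $21r_l$ per step. Hence $|\Pi_j^\perp B_{i_j}|\le25r_l$, and $|\Pi_j^\perp\tilde B_j|\le R_j$.

If $\chi_j=1$, the matrix $B'=\Pi_jB_{i_j}$ satisfies

$$|B'-A_{i_j}|\le35r_l,\qquad\Sigma_{B'}=\Sigma_{B_{i_j}}+B_{i_j}^T\Pi_j^\perp B_{i_j}\succeq I/2,\qquad\operatorname{tr}\Sigma_{B'}\ge16r_l^2.$$

So $B'$ belongs to $\mathcal B_{l+1}$ at time $i_j$, and $S_{i_j}(g_{B'})\le v$. By (7), and since $v\ge0$, every step has mean score at least $u-v-\eta$ with $\eta$ negligible, whatever its mark. Thus $E_\nu\Psi\ge m(u-v-\eta)$.

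Finally we compare the two laws. Given the previous steps, the density of $\tilde B_j$ under $\nu$ is at most $2(4d/2\pi)^{qd/2}$. On its support, the density under the reference law is at least

$$(2\pi)^{-qd/2}(d/R_j^2)^{q(d-\operatorname{rank}\Pi_j)/2}\,e^{-(\operatorname{tr}Q+d)/2}.$$

Including the factor $T_0+1$, the log-ratio of step $j$ is eventually at most $qd\log(2R_j)+d$. Since $\log(2R_0)\le Cm$, the total is at most $C(l+1)md$. Jensen's inequality and (6) give

$$\lambda_ldm(u-v-\eta)-C(l+1)md\le d+n\Gamma.$$

With $C_1=C+1$, this says $u-v\le b_l+\eta$. Hence $1/\lambda_l\le\eta$, which is impossible because $\lambda_l$ is moderate. ∎

## 7. Proof of Proposition 3.2

For a nonzero cap $a$, put

$$p=P(a>0),\qquad\mu_i=E(\ell_i(X)\mid a>0),\qquad\tau=\min_i\mu_i,\qquad Z=(\ell_i(X)/\mu_i)_{i\le q}.$$

Then $a(X)\wedge M=\psi(Z)$, where $\psi(z)=(\min_i\mu_iz_i)_+\wedge M$. Note that

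$$0\le\psi(z)\le\tau\max_i|z_i|\,\mathbf 1\{\min_iz_i>0\}. \tag{8}$$

**Lemma 7.1.** *The following bounds hold, with constants independent of $M$.*

1. *$P(a\ge\tau/(2q))\ge p/2$, $\;P(a>u)\le2pe^{-u/(2\tau)}$ for $u\ge0$, and $c\tau^2p\le\|a\|_2^2\le2\tau^2p$.*
2. *$\tau^2\log(2/p)\le C$ and $\max_i\mu_i\le C/\tau$.*
3. *For $y\in\mathbb R^q$ and $i\le q$, $\;E\big[e^{|Z_i|/2}\mathbf 1\{\min(Z+y)>0\}\big]\le Cpe^{C|y|}$.*
4. *For $y\in\mathbb R^q$, $\;E(\psi(Z+y)-\psi(Z))^2\le C\|a\|_2^2\,|y|^{1/4}e^{C|y|}$.*

*Proof.* We use Prékopa's theorem that marginals of log-concave functions are log-concave. The set $\{a>0\}$ is convex. Conditionally on it, each $Z_i$ is therefore positive and log-concave, with mean $1$. Such a variable is at most $u$ with probability at most $u$, and its $j$-th moment is at most $j!$ (Barlow and Proschan [2], Chapter 2). Hence

$$P(\min Z>u)\ge p(1-qu)\quad(u\ge0),\qquad E[e^{Z_i/2}\mathbf 1\{a>0\}]\le2p. \tag{9}$$

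On $\{a>0\}$ we have $\tau\min Z\le a\le\tau Z_i$, for the index with $\mu_i=\tau$. This proves 1.

Jensen's inequality and the Gaussian logarithmic Sobolev inequality [3] give

$$\|a\|_2^2\log(1/p)\le\operatorname{Ent}(a^2)\le2E|\nabla a|^2\le2H^2p.$$

Also $\mu_i\le H+H\sqrt{2\log(1/p)}$, by the usual bound on a Gaussian mean conditioned on an event of probability $p$. The first estimate bounds $\tau^2\log(2/p)$ when $p\le1/2$, and the second does so when $p>1/2$. Then $\mu_i\le C\sqrt{\log(2/p)}\le C/\tau$. This proves 2.

The functions $u\mapsto P(\min Z>-u)$ and $u\mapsto E[e^{Z_i/2}\mathbf 1\{\min Z>-u\}]$ are log-concave. By (9), both are at least $p/2$ at $u=-1/(2q)$, and they are at most $p$ and $2p$ at $u=0$. For $u\ge0$ they are therefore at most $p\,2^{2qu}$ and $2p\,4^{2qu}$. This proves 3, because its event implies $\min Z>-|y|$ and $|Z_i|\le Z_i+2|y|$.

For $|y|>1$, statement 4 follows from 3 and (8). Let $|y|\le1$. The preceding bounds show that the event $\{-|y|<\min Z\le|y|^{1/2}\}$ has probability at most $Cp|y|^{1/2}$. The fourth moments of $\psi(Z)$ and $\psi(Z+y)$ are at most $C\tau^4p$, so this event contributes at most $C\tau^2p|y|^{1/4}$. Outside it, either both values vanish, or every coordinate of $Z$ changes by a relative amount of at most $|y|^{1/2}$. In the latter case $|\psi(Z+y)-\psi(Z)|\le|y|^{1/2}\psi(Z)$. ∎

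We now prove the proposition. We work on $\Omega_0$, with $U=(\hat W,W^0)$.

*Step 1: reduction to a moderate number of caps.* Let $\Pi$ project on the column space of $U$, which has dimension at most $2k$. If $a\le1/\alpha$ on $\{|\Pi x|\le\alpha\}$, then $a\wedge M\le(1+M|\Pi x|)/\alpha$, and (1) gives $|S(a\wedge M)|\le C$. Otherwise the Lipschitz property gives $P(a>1/(2\alpha))\ge e^{-C\alpha^2}$, and Lemma 7.1(1) gives $1/\tau\le C\alpha^3$. It suffices to treat caps with this last property.

The numbers $p$, $\mu_i$ and $\|a\|_2$ depend only on $\zeta=(U^TU,(c_i,b_i)_{i\le q})$, which lies in a bounded set of fixed dimension. Among the values of $\zeta$ with $1/\tau\le C\alpha^3$, choose a deterministic $\eta$-net of moderate size, with $\eta=\alpha^{-K_0}$ and $K_0$ a large constant.

Replacing $\zeta$ by a nearby net point changes $\|a\|_2$ by at most $C\sqrt\eta$. Replacing the $(c_i,b_i)$ while keeping $U$ changes the score by at most $C\alpha\eta$. So we may fix one net point, with Gram matrix $G$, and work on the event $|U^TU-G|\le\eta$. From now on $\|a\|_2$, $\tau$, $\mu_i$, $\psi$ and the law of $Z$ refer to this net point. We must bound the score of $\psi(D^TU^Tx+z_0)$, where $D$ has columns $c_i/\mu_i$ and $z_0=(b_i/\mu_i)_i$.

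*Step 2: decomposition into scales.* Put $s_j=2^{-j/2}$ and $\psi_j(z)=E\psi(z+s_j\xi)$. Let $e_0=\psi$ and $e_j=\psi-\psi_j$ for $j\ge1$. Since $2s_j^2=s_{j-1}^2$,

$$\psi_J(z)=\sum_{j=0}^JE\,e_j(z+s_j\xi).$$

By Lemma 7.1(2), $\operatorname{Lip}(\psi)\le C/\tau$. We can thus choose $J$ with $2^J$ moderate and $\|\psi-\psi_J\|_\infty\le1/\alpha$. For each $j\le J$, apply Theorem 2.2 with

$$h(z)=\pm e_j(z_0+s_jz),\qquad A=UD/s_j,\qquad Q=I+D^TGD/s_j^2,\qquad\lambda=\delta(j+1)^2.$$

The instability of $A$ is negligible. For $K_0$ large, $\Sigma_A\succeq I/2$, and $g_A$ is uniformly within $1/(\alpha(J+1))$ of $\pm E\,e_j(D^TU^Tx+z_0+s_j\xi)$. All these approximations change the score by at most $C$. Moreover $m\le C(j+1)\log(e+1/\tau)$, and $h(Z_Q)$ has the law of $\pm e_j(Z')$ with $Z'=Z+s_j\xi$.

*Step 3: the terms of (3).* Lemma 7.1(4), integrated over Gaussian shifts, gives the first bound below. The other two follow from $|e_j|\le\max(\psi,\psi_j)$, Jensen's inequality, (8) and Lemma 7.1(3). With $e_j$ evaluated at $Z'$,

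$$Ee_j^2\le C2^{-j/8}\|a\|_2^2,\qquad E[|Z'|^2e_j^2]\le C\|a\|_2^2,\qquad E\big[e_j^6e^{|e_j|/(4\tau)}\big]\le C\tau^4\|a\|_2^2. \tag{10}$$

Suppose $\operatorname{tr}\Sigma_B\ge16^l/5$. Then $\pm g_B$ is a conditional expectation of $e_j(Z')$, under which some coordinate $Z'_i$ is Gaussian with standard deviation $\varsigma\ge cs_j4^l$. The conditional probability of $|Z_i'|\le r$ is at most $r/\varsigma$. Split $e_j$ according to this event. The conditional Cauchy–Schwarz inequality and (10) give

$$\|g_B\|_2^2\le C(r/\varsigma+r^{-2})\|a\|_2^2.$$

Take $r=\varsigma^{1/3}$. Together with $\|g_B\|_2^2\le Ee_j^2$, this yields

$$\kappa_l^2\le C\min\big(2^{-j/8},2^{(j-4l)/3}\big)\|a\|_2^2.$$

Using the first bound for $l\le j$ and the second for $l>j$, the second term of (3) is at most $C\delta\alpha(j+1)^62^{-j/8}\|a\|_2^2$.

For the third term, note that $\|e_j\|_\infty\le M$, and $\|e_j\|_\infty\le Cs_j/\tau$ for $j\ge1$. As $\tau\le C$, we get $\|e_j\|_\infty\le C(s_j/\tau)^{1/2}$ for all $j$. For small $\delta$,

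$$2\lambda^2m^8\tau\|e_j\|_\infty\le C\delta^2(j+1)^{12}2^{-j/4}\,\tau^{1/2}\log^8(e+1/\tau)\le1/8.$$

The expectation in (3) is then at most $E[e_j^4e^{|e_j|/(8\tau)}]$. By (10) and the Cauchy–Schwarz inequality, this is at most $C2^{-j/16}\tau^2\|a\|_2^2$. Since $\tau^2\log^{13}(e+1/\tau)\le C$, the third term is at most $C\delta^3\alpha(j+1)^{19}2^{-j/16}\|a\|_2^2$.

Summing the three terms over $j$ gives $C/\delta+C\delta\alpha\|a\|_2^2$. Finally, take a union bound over the moderate number of net points, scales and signs. The largest of the exceptional probabilities is negligible, since Theorem 2.2 applies to the worst choice in each problem of the sequence. ∎

## 8. Proof of Lemma 3.3

We start from the pointwise inequality

$$2\varepsilon F-F^2\le2\varepsilon F^M-(F^M)^2+\varepsilon^2\mathbf 1\{|F|>M\}. \tag{11}$$

Indeed, if $F>M$, then $(\varepsilon-M)^2-(\varepsilon-F)^2\le(\varepsilon-M)_+^2\le\varepsilon^2$. The case $F<-M$ is symmetric.

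*The quadratic term.* Let $P_n$ be the empirical law of the inputs. For a class of sets $\mathcal P$ with growth function $\mathfrak s$, Vapnik's inequality [1] states that

$$P\Big(\sup_{\mathcal P}\frac{P(\mathcal P)-P_n(\mathcal P)}{\sqrt{P(\mathcal P)}}>u\Big)\le4\mathfrak s(2n)e^{-nu^2/4}.$$

For intersections of $q$ half-spaces, $\mathfrak s(2n)\le e^{Cd\log\alpha}$. So with probability at least $1-4e^{-d}$, every such set with $P(\mathcal P)\ge C(\log\alpha)/\alpha$ has $P_n(\mathcal P)\ge P(\mathcal P)/2$.

Let $F\ne0$, and let $a$ be the cap of largest norm in Lemma 3.1, so that $\|F\|_2\le C\|a\|_2$. Take $M$ above the bound on $\tau$ in Lemma 7.1. If $p\ge2C(\log\alpha)/\alpha$, the set $\{a\ge\tau/(2q)\}$ shows that $\|F^M\|_n^2\ge c\tau^2p\ge c'\|F\|_2^2$. Otherwise $\log\alpha\le C\log(2/p)$, and Lemma 7.1 gives $\|a\|_2^2\le Cp/\log(2/p)\le C/\alpha$. In both cases,

$$n\|F^M\|_n^2\ge2c_0n\|F\|_2^2-Cd, \tag{12}$$

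with $c_0$ independent of $M$.

*The large values.* For a nonempty set $J$ of observations, put $L_J=\log(en/|J|)$. There are at most $e^{|J|L_J}$ sets of each size. Standard tail bounds and a union bound show that, with probability at least $1-Ce^{-d}$,

$$\|\mathbf X_J\|_{op}^2+\sum_{t\in J}\varepsilon_t^2\le C_2(d+|J|L_J)\quad\text{for all }J. \tag{13}$$

Take $M\ge2H$ and suppose that $J=\{t:|F(X_t)|>M\}$ is nonempty. Let $\Pi$ project on the column space of $U$, so that $F(x)=F(\Pi x)$. Put $r=\min\{|x|:|F(x)|\ge2H\}$. Then $r\ge1$, and $|F|\ge H$ whenever $\Pi x$ is within distance $1$ of a minimizing point. Hence $\|F\|_2^2\ge ce^{-2r^2}$.

For a unit vector $v$, the derivative of $s\mapsto F(sv)/s$ is $-b_i/s^2$ on each affine piece. Thus $|F(sv)|\le3Hs/r$ for $s\ge r$. Every $t\in J$ therefore has $|\Pi X_t|\ge r':=Mr/(3H)$, and (13) gives

$$|J|r'^2\le2kC_2(d+|J|L_J).$$

If $4kC_2L_J\le r'^2$, this implies $|J|L_J\le d$. Otherwise $|J|L_J\le2ne^{-L_J/2}\le2ne^{-cM^2r^2}$. For $M$ a large constant, both cases give

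$$\sum_{t\in J}\varepsilon_t^2\le Cd+c_0n\|F\|_2^2.$$

Combine this with (11) and (12). ∎

## 9. Proof of Theorem 3.5

*Lower bound on the overfitting.* Put $\delta=\alpha^{-1/4}$ and $T_w(x)=(1-|w^Tx|/\delta)_+$. For large $\alpha$, a volume argument provides $\lceil\delta^{-d/8}\rceil$ unit vectors with $|w\pm w'|\ge\sqrt\delta$ for distinct pairs. We have $c\delta\le ET_w^2\le C\delta$ and $E(T_wT_{w'})\le C\delta^{3/2}$.

Since $n\delta=d\alpha^{3/4}$, Chernoff's bound and a union bound show that

$$\|T_w\|_n^2\le C\delta,\qquad\|T_w-T_{w'}\|_n^2\ge c\delta$$

for all distinct pairs, except with probability $\alpha^{-cd}$. Given such inputs, Sudakov's minoration and Gaussian concentration [3] give

$$\max_w\sum_t\varepsilon_tT_w(X_t)\ge c\sqrt{n\delta d\log\alpha},$$

again except with probability $\alpha^{-cd}$. Take the maximizing $w$, and $b=c'\sqrt{d\log\alpha/(n\delta)}$ with $c'$ small. Then $b\le\delta$, so $f_0+bT_w$ is in the model by **H-2**. Its overfitting is at least $(2cc'-Cc'^2)\,d\log\alpha=:c_1d\log\alpha$, with $c_1>0$.

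*The other three bounds.* For fixed $\theta$ and $\lambda>0$,

$$\log Ee^{\lambda\varepsilon F^M(X)}\le\lambda^2e^{\lambda^2M^2}\|F\|_2^2.$$

Apply Chernoff's bound on a $1/\alpha$-net of $\Theta$ with at most $e^{Cd\log\alpha}$ points. Moving to the net changes $F$ by at most $C/\alpha$ in $\|\cdot\|_2$. The same holds in $\|\cdot\|_n$ on the event (1), which has probability at least $1-2e^{-d}$.

Together with Lemma 3.3, this gives the following for each fixed $\lambda$. With probability at least $1-Ce^{-d}$, for all $\theta$,

$$\Delta(\theta)\le\frac{Cd\log\alpha}{\lambda}+\big(4\lambda e^{\lambda^2M^2}-c_0\big)n\|F\|_2^2+C_\lambda d.$$

A small $\lambda$ gives both upper bounds, since $\Delta(\theta^*)\ge0$. Now take $\lambda$ so large that $C/\lambda\le c_1/2$. Since $\Delta(\theta^*)\ge c_1d\log\alpha$, we obtain $n\|f_{\theta^*}-f_0\|_2^2\ge cd\log\alpha$ for large $\alpha$. ∎
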